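# GLOBAL MULTILEVEL OPTIMIZATION AT ANY DEPTH WITH A CONVEX LOWEST LEVEL AND NEARLY ALIGNED GIBBS FOLLOWERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex-concave methods for bilevel optimization use the fact that a jointly convex lower level has a convex value function. This convexity is lost one level up, so the methods stop at two levels and at stationary points. We study $k$-level problems in which the constraints and the lowest-level cost are jointly convex, and each follower has an entropy regularizer of weight $\tau>0$ that the levels above it also pay. We prove that the reduced objective of every level is convex when the total misalignment $\Theta$ of the levels is at most $1$. If the differences between consecutive costs are convex, $\Theta$ is the sum of their oscillations divided by $\tau$. An extra term covers nonconvex differences. The threshold depends neither on $k$ nor on the dimensions, and above it the leader's problem is NP-hard.

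If $\Theta\le1$, the leader's variable does not enter the followers' constraints, and the costs are continuously differentiable in that variable, we reach expected global error $\epsilon$ with an expected $\mathcal O(G^2R^2\epsilon^{-2})$ draws from log-concave densities. Here $G$ bounds the sum of the gradient norms, $R$ is the diameter of the leader's set, and the hidden constant is absolute.

***Index Terms*—** Bilevel optimization, multilevel optimization, value function, Prékopa's theorem, exact sampling

## 1. INTRODUCTION

We study a hierarchy of $k\ge2$ decision makers. Level $1$, the leader, chooses $x_1\in\mathbb R^{d_1}$. Each follower $i=2,\dots,k$ sees the earlier decisions $x_{<i}$ and draws $x_i\in\mathbb R^{d_i}$ from a density $\pi_i(\cdot\mid x_{<i})$ of its choice. The vector $z=(x_1,\dots,x_k)$ must lie in a convex set $Z$. The problem is

$$
\begin{aligned}
\min_{x_1}\ &J_1(x_1)\\
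\text{s.t. }\ &\pi_i(\cdot\mid x_{<i})=\arg\min_{\pi}\int\big(J_i(x_{<i},y)+\tau\log\pi(y)\big)\pi(y)\,dy,\quad i=2,\dots,k,
\end{aligned}\tag{1}
$$

where $\tau>0$ and the reduced objective of level $i$ is

$$
J_i(x_{\le i}):=\mathbb E\Big[g(z)+\sum_{j=i}^{k-1}f_j(z)+\tau\sum_{j>i}\log\pi_j(x_j\mid x_{<j})\ \Big|\ x_{\le i}\Big].\tag{2}
$$

Here $g$ is the cost of the lowest level, and $f_i$ is the difference between the costs of levels $i$ and $i+1$. Each $f_i$ may depend on all $k$ decisions.

Our starting point is the work of Shen, Paternain, Liu, Kompella and Chen [1]. They treat two levels, with a nonconvex upper level and a jointly convex lower level that is solved up to a tolerance. The entropy term in (1) is a probabilistic form of that tolerance: a follower with a convex objective is $d_i\tau$-optimal on average (Proposition 2.1).

The method of [1] rests on the convexity of the lower-level value function. The leader's reduced objective is generally not convex, so no global guarantee follows, and the problem cannot serve as the convex lower level of a further one. We ask when convexity passes through the whole hierarchy, and what each additional level then costs.

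### 1.1. Related works

**Convex lower level.** Building on [2, 3], the convex-concave procedure of [1] drives the squared step length to zero at rate $\mathcal O(1/K)$ on a relaxed problem. Other guarantees concern approximate KKT points [4, 5], Goldstein stationarity under strong convexity [6], and Clarke stationarity [7]. Without further assumptions, stationary points of the reduced objective may not exist or may be impossible to find [8]. Global convergence is known for two levels under Polyak–Łojasiewicz conditions on a penalized objective [9].

**More than two levels.** For $\tau=0$, the $k$-level problem is $\Sigma^p_{k-1}$-hard even with linear data [10, 11]. Rescaling the costs leaves that problem unchanged, so small differences $f_i$ alone do not help. The gradient method of [12] unrolls every lower level. Even with a single objective, nested sampling bounds grow exponentially with the number of stages [13]. Multilevel Monte Carlo estimates smooth nested expectations at cost $\mathcal O(\epsilon^{-2})$ for each fixed depth [14].

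**Random responses.** The followers in (1) use a logit response, as in [15]. Optimizing against such a response is hard in general [16]. Gibbs lower levels have been used with local guarantees in [17, 18], and random linear follower costs are studied in [19]. In delegation theory, the principal's payoff is written as a weighted integral of the agent's value, and the sign of the weight is decisive [20]. A similar weight appears in our Lemma 3.2.

**Tools.** When all $f_i$ vanish, our convexity theorem is Prékopa's theorem [21], and Lemma 3.1 is the product formula of linearly solvable control [22]. We use the transport proof of the local form of Prékopa's theorem due to Ball, Barthe and Naor [23]. Our sampler uses Poisson thinning as in [24, 25], and its recursion resembles the one in [26].

### 1.2. Our contribution

Suppose that $g$ is convex, $0\le f_i\le\tau\omega_i$ on $Z$, and $f_i+\beta_ig$ is convex. Define the *total misalignment*

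$$\Theta:=\sum_{i=1}^{k-1}(\omega_i+\beta_i).\tag{3}$$

**C1) Convexity at every level.** If $\Theta\le1$, all of $J_1,\dots,J_k$ are jointly convex (Theorem 3.3). The constraints may couple all levels. No smoothness or strong convexity is needed.

**C2) Global optimization at a cost independent of the depth.** Suppose also that the leader's variable does not enter the followers' constraints and that the costs are continuously differentiable in it. Then an unbiased gradient of $J_1$ with bounded variance costs at most $210$ log-concave draws on average, for every $k$. This gives global error $\epsilon$ with $\mathcal O(\epsilon^{-2})$ draws (Theorem 4.3), the same order as in single-level stochastic convex optimization [27].

**C3) The threshold is exact.** For every $k\ge2$ and every choice of $\omega_i>0$ and $\beta_i\ge0$ with $\Theta>1$, the leader's problem is NP-hard to solve within a constant error (Theorem 5.1).

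To our knowledge, no earlier result gives a convexity criterion or a global rate for (1) that is uniform in the number of levels. Our results require $\tau>0$ and nearly aligned levels, although $g/\tau$ may be arbitrarily large. They make no claim about the unregularized problem.

## 2. PRELIMINARY

This section fixes the notation and the standing assumption.

**Assumption 1.** *The set $Z\subset\mathbb R^{d_1+\dots+d_k}$ is compact and convex with nonempty interior. The function $g$ is finite and convex on the whole space. For each $i<k$ there are $\omega_i,\beta_i\ge0$ such that $f_i+\beta_ig$ is finite and convex on the whole space and $0\le f_i\le\tau\omega_i$ on $Z$.*

Adding a constant to $f_i$ changes no decision, so $\tau\omega_i$ only has to bound the oscillation of $f_i$. If $f_i$ is convex, we may take $\beta_i=0$. A convex term of $f_i$ that depends only on $x_{\le i}$ can be moved into $g$ without changing any response, so it does not count towards $\Theta$.

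Let $X_i$ be the projection of $\operatorname{int}Z$ onto the first $i$ blocks. It is open and convex. Follower $i$ chooses a density on $\{y:(x_{<i},y)\in X_i\}$. For $x_{\le i}\in X_i$ with $i<k$, the slice

$$Z(x_{\le i}):=\{x_{>i}:(x_{\le i},x_{>i})\in\operatorname{int}Z\}$$

is nonempty, bounded and open. It differs from the corresponding slice of $Z$ by a null set. We write $\mathbb E_i$ for the expectation over $x_{>i}$ given $x_{\le i}$.

Let $J$ be a function on a set $U\subset\mathbb R^d$ for which $v:=-\tau\log\int_Ue^{-J/\tau}$ is finite. Its *Gibbs density* is $\pi^*=e^{(v-J)/\tau}$. Every density $\pi$ on $U$ satisfies

$$\int(J+\tau\log\pi)\pi=v+\tau\,\mathrm{KL}(\pi\,\|\,\pi^*).\tag{4}$$

Hence $\pi^*$ is the unique minimizer of the left side, and $v$ is the optimal value. The following standard bound (compare [28]) links $\tau$ to the tolerance in [1].

**Proposition 2.1.** *If $U$ and $J$ are convex, then $\mathbb E_{\pi^*}J\le\inf_UJ+d\tau$.*

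*Proof.* Take $\tau=1$, $y_0\in U$ and $t\in(0,1)$. The substitution $y\mapsto ty+(1-t)y_0$ and convexity give $\int e^{-J}\ge t^d\int e^{-tJ-(1-t)J(y_0)}$. Divide by $\int e^{-J}$ and apply Jensen's inequality to get $(1-t)(\mathbb E_{\pi^*}J-J(y_0))\le-d\log t$. Let $t\to1$. □

## 3. CONVEXITY AND A METHOD FOR MULTILEVEL OPTIMIZATION

We express (1) through value functions, prove that it is convex, and then derive an algorithm.

### 3.1. Value function reformulation

For $1\le i<k$, define

$$
v_i(x_{\le i}):=-\tau\log\int e^{-J_{i+1}(x_{\le i},y)/\tau}dy,\qquad
\phi_i(x_{\le i}):=\mathbb E_if_i,
$$

where the integral runs over the decisions available to level $i+1$. For $0\le i<k$, put

$$\Psi_i(z):=g(z)+\sum_{i<j<k}\phi_j(x_{\le j}).$$

**Lemma 3.1.** *Under Assumption 1, the responses in (1) exist and are unique. For $1\le i<k$ we have $J_i=v_i+\phi_i$, and the density of $x_{>i}$ given $x_{\le i}$ is $e^{(v_i-\Psi_i)/\tau}$ on $Z(x_{\le i})$. In particular,*

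$$
v_i=-\tau\log\int_{Z(x_{\le i})}e^{-\Psi_i/\tau},\qquad
\phi_i=\int_{Z(x_{\le i})}f_i\,e^{(v_i-\Psi_i)/\tau}.\tag{5}
$$

*Proof.* We use backward induction. For $i=k-1$, the claims follow from (4), since $J_k=g=\Psi_{k-1}$.

Suppose they hold for $i+1$. Since $J_{i+1}=v_{i+1}+\phi_{i+1}$ and $\Psi_i=\Psi_{i+1}+\phi_{i+1}$,

$$e^{-J_{i+1}/\tau}=\int_{Z(x_{\le i+1})}e^{-\Psi_i/\tau}.$$

Integrating over $x_{i+1}$ gives the formula for $v_i$, which is finite because $\Psi_i$ is bounded. By (4), $\pi_{i+1}=e^{(v_i-J_{i+1})/\tau}$. Multiplying by $e^{(v_{i+1}-\Psi_{i+1})/\tau}$ gives the stated density. Finally, (2) yields $J_i=\mathbb E_i[J_{i+1}+\tau\log\pi_{i+1}]+\phi_i=v_i+\phi_i$. □

### 3.2. Convexity at every level

The function $\phi_i$ can be nonconvex even when $f_i$ is linear. We control its negative curvature by the curvature of $v_i$. The first identity below is from [23], and the second comes from the same change of variables.

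**Lemma 3.2.** *Let $J$ and $\Phi$ be $C^2$ functions of $(t,y)\in(-t_0,t_0)\times[a,b]$. Put*

$$v(t)=-\log\int_a^be^{-J(t,y)}dy,\qquad\bar\Phi(t)=\int_a^b\Phi(t,y)\,e^{v(t)-J(t,y)}dy.$$

*Let $\mathbb E$ denote the expectation under $e^{v(0)-J(0,\cdot)}$. There is a $C^1$ function $w$ on $[a,b]$, depending only on $J$, such that at $t=0$*

$$
v''=\mathbb EQ,\qquad\bar\Phi''=\mathbb E\big[\zeta^\top\nabla^2\Phi\,\zeta-(\Phi-\bar\Phi)Q\big],\tag{6}
$$

*where $\zeta=(1,w(y))$ and $Q=\zeta^\top\nabla^2J\,\zeta+w'(y)^2$.*

*Proof.* Let $c=\mathbb E\,\partial_tJ$ and

$$w(y)=e^{J(0,y)}\int_a^y\big(\partial_tJ(0,s)-c\big)e^{-J(0,s)}ds.$$

Then $w(a)=w(b)=0$ and $w'=w\,\partial_yJ+\partial_tJ-c$. For small $|t|$, the map $y\mapsto y+tw(y)$ is a diffeomorphism of $[a,b]$. It turns $e^{-J}dy$ into $e^{-H}dy$, where

$$H(t,y)=J(t,y+tw)-\log(1+tw')=J(0,y)+ct+\tfrac{t^2}2Q+o(t^2)$$

uniformly in $y$. Since the first-order term does not depend on $y$, we get $v(t)=v(0)+ct+\frac{t^2}2\mathbb EQ+o(t^2)$. It follows that

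$$\bar\Phi(t)=\mathbb E\Big[\Phi(t,y+tw)\Big(1-\tfrac{t^2}2(Q-\mathbb EQ)\Big)\Big]+o(t^2).$$

Compare the coefficients of $t^2$ and use $\mathbb E[\Phi(Q-\mathbb EQ)]=\mathbb E[(\Phi-\bar\Phi)Q]$. □

Bounding $\Phi-\bar\Phi$ in (6) by an oscillation would lose a term at every level and every coordinate. We instead carry a curvature bound that depends on the point, so that these terms telescope.

**Theorem 3.3.** *Suppose Assumption 1 holds and $\Theta\le1$. Then $J_i$ is convex on $X_i$ for every $i\le k$, and $v_i$ is convex on $X_i$ for every $i<k$.*

*Proof.* Dividing $g$ and all $f_i$ by $\tau$, we may assume $\tau=1$.

*Step 1: smooth data on a box.* Suppose that $Z$ is a box, the data are $C^2$, and $\Theta<1$. This step uses the convexity assumptions only on $Z$.

Split each follower into consecutive scalar followers, with $f=0$ and $\omega=\beta=0$ between them. By (5), this changes none of the original functions $v_i,\phi_i$, and it does not change $\Theta$. We may therefore assume that $x_2,\dots,x_k$ are scalars.

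Put $\theta_j=\omega_j+\beta_j$ and $s_i=1-\sum_{j=i}^{k-1}\theta_j$, so that $0<s_1\le\dots\le s_k=1$. Let $\Phi_{j,i}=\mathbb E_if_j$, with $\Phi_{j,k}=f_j$. Differentiation under the integral shows that $J_i$, $v_i$ and $\Phi_{j,i}$ are $C^2$ up to the boundary. We prove for $i=k,\dots,1$ that

$$
\nabla^2J_i\succeq0,\qquad\nabla^2\Phi_{j,i}\succeq-\Big(\frac{\theta_j}{s_i}-\Phi_{j,i}\Big)\nabla^2J_i\quad\text{for all }j<k.\tag{7}
$$

All coefficients of the form $\theta_j/s_l-\Phi_{j,i}$ are nonnegative, because $\Phi_{j,i}\le\omega_j\le\theta_j/s_l$. For $i=k$, (7) holds since $\theta_j-f_j\ge\beta_j$.

Assume (7) for $i+1$. Fix an interior point $x_{\le i}$ and a direction $e$. Apply Lemma 3.2 to

$$J(t,y)=J_{i+1}(x_{\le i}+te,y),\qquad\Phi(t,y)=\Phi_{j,i+1}(x_{\le i}+te,y).$$

We have $0\le\zeta^\top\nabla^2J\,\zeta\le Q$. Hence $v''\ge0$, and (6) and (7) give

$$
\bar\Phi''\ge-\mathbb E\Big[\Big(\frac{\theta_j}{s_{i+1}}-\Phi\Big)Q+(\Phi-\bar\Phi)Q\Big]=-\Big(\frac{\theta_j}{s_{i+1}}-\bar\Phi\Big)v''.
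$$

The random term $\Phi$ has cancelled. Since $e$ is arbitrary,

$$
\nabla^2v_i\succeq0,\qquad\nabla^2\Phi_{j,i}\succeq-\Big(\frac{\theta_j}{s_{i+1}}-\Phi_{j,i}\Big)\nabla^2v_i.\tag{8}
$$

Take $j=i$. Since $J_i=v_i+\Phi_{i,i}$ and $\Phi_{i,i}\ge0$,

$$
\nabla^2J_i\succeq\Big(1-\frac{\theta_i}{s_{i+1}}\Big)\nabla^2v_i=\frac{s_i}{s_{i+1}}\nabla^2v_i\succeq0.\tag{9}
$$

Substituting (9) into (8) gives

$$\nabla^2\Phi_{j,i}\succeq-\Big(\frac{\theta_j}{s_i}-\frac{s_{i+1}}{s_i}\Phi_{j,i}\Big)\nabla^2J_i.$$

This implies (7) for $i$, because $s_{i+1}\ge s_i$ and $\Phi_{j,i}\ge0$. The inequalities extend to the boundary by continuity.

*Step 2: approximating general data.* Let $B$ be a box containing $Z$, and define

$$\rho(z)=\int_{\|e\|=1}\Big(\langle e,z\rangle-\max_{z'\in Z}\langle e,z'\rangle\Big)_+^3\,de.$$

The function $\rho$ is convex and $C^2$, and it vanishes on $Z$. For $z\notin Z$, the integrand is positive on a nonempty open subset of the sphere. Thus $\rho(z)>0$ and $\nabla^2\rho(z)\succ0$ there.

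Fix $0<\delta<1/(5k)$ and let $\kappa=1-5k\delta$. Convolve $g$ and all $f_i$ with one nonnegative mollifier, obtaining smooth functions $\tilde g,\tilde f_i$ within $\delta$ of the originals on $B$. The functions $\tilde g$ and $\tilde f_i+\beta_i\tilde g$ are convex.

On $Z$, the function $\kappa\tilde f_i+2\delta$ takes values in $[\delta,\kappa\omega_i+3\delta]$. Compose it with a smooth map $\mathbb R\to[0,\kappa\omega_i+4\delta]$ that is the identity near this interval, and call the result $f_i^\delta$. Then $f_i^\delta=\kappa\tilde f_i+2\delta$ for all $i$ on some open set $O\supset Z$. Put

$$g^\delta=\tilde g+A\rho,\qquad\omega_i^\delta=\kappa\omega_i+4\delta,\qquad\beta_i^\delta=\kappa\beta_i+\delta.$$

The Hessian of $f_i^\delta+\beta_i^\delta g^\delta$ is positive semidefinite on $O$ for every $A\ge0$. It is also positive semidefinite on the compact set $B\setminus O$ when $A$ is large. Choose such an $A\ge1/\delta$. The new total misalignment is at most $\kappa+5(k-1)\delta<1$. By Step 1, the functions $J_i^\delta$ and $v_i^\delta$ of the new problem on $B$ are convex.

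*Step 3: passing to the limit.* As $\delta\to0$, we have $g^\delta\to g$ and $f_i^\delta\to f_i$ on $Z$, while $g^\delta\to+\infty$ on $B\setminus Z$. On $B$, the functions $g^\delta$ are uniformly bounded below, and $f_i^\delta,\phi_i^\delta$ take values in $[0,1]$.

Suppose that $\phi_j^\delta\to\phi_j$ pointwise on $X_j$ for all $i<j<k$, which is vacuous for $i=k-1$. For $x_{\le i}\in X_i$, the function $e^{-\Psi_i^\delta}$ then converges boundedly and almost everywhere on the slice of $B$. The limit is $e^{-\Psi_i}$ on $Z(x_{\le i})$ and zero elsewhere. By (5), $v_i^\delta\to v_i$ and $\phi_i^\delta\to\phi_i$ on $X_i$. By induction this holds for every $i$, and pointwise limits of convex functions are convex. □

If only the followers are aligned, an arbitrary smooth leader objective, as allowed in [1], has a difference-of-convex form.

**Corollary 3.4.** *Suppose Assumption 1 holds and $s:=1-\sum_{i=2}^{k-1}(\omega_i+\beta_i)>0$, which is automatic for $k=2$. Let $f$ have an $L$-Lipschitz gradient, and put $q(z)=\frac L2\|z\|^2$. Choose $\lambda>0$ so that the oscillations of $q$ and $f+q$ on $Z$ are at most $\lambda s\tau$. Then both brackets in*

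$$\mathbb E_1f=\big[\mathbb E_1(f+q)+\lambda v_1\big]-\big[\mathbb E_1q+\lambda v_1\big]$$

*are convex on $X_1$.*

*Proof.* The responses and $v_1$ do not depend on $f_1$. Apply Theorem 3.3 with $\beta_1=0$, $\omega_1=s$ and $f_1=(\psi-\min_Z\psi)/\lambda$, for each of the convex functions $\psi=q$ and $\psi=f+q$. □

### 3.3. Algorithm development

Convexity alone does not give an efficient method. Evaluating $J_1$ requires $J_2$, which requires $J_3$, and so on, and solving these problems in nested loops multiplies their costs.

Lemma 3.1 offers another route. The law of the later decisions is the log-concave density proportional to $e^{-g/\tau}$, reweighted by $\prod_je^{-\phi_j/\tau}$. We realize this weight as an acceptance probability, without ever computing $\phi_j$.

A *draw* at $x_{\le i}$ means one sample from the density proportional to $e^{-g(x_{\le i},\cdot)/\tau}$ on $Z(x_{\le i})$. Draws take the place of the convex subproblems in [1]. The method needs the following assumption.

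**Assumption 2.** *We have $Z=C\times Y$, where $C\subset\mathbb R^{d_1}$ has diameter $R$. The functions $g$ and $f_j$ have continuous partial gradients in $x_1$, denoted from now on by $\nabla$. On $Z$, $\|\nabla g\|\le G_0$ and $\|\nabla f_j\|\le G_j$, with $G:=\sum_{j=0}^{k-1}G_j>0$.*

The set $Y$ may couple the followers arbitrarily. Put $p_j=\max\{\omega_j,G_j/G\}$ for $1\le j<k$. When $\Theta\le1$, we have $p_j\le1$ and $\sum_jp_j\le2$.

---

**Algorithm 1** Projected gradient method for (1). All calls use fresh randomness.

**Procedure** $\mathrm{Play}(i,x_{\le i})$, for $1\le i<k$:

1. Make a draw at $x_{\le i}$, and let $z$ be the completed vector.
2. For each $i<j<k$, sample $n_j\sim\mathrm{Poisson}(\omega_j)$. Repeat $n_j$ times: compute $z'=\mathrm{Play}(j,z_{\le j})$ and record a veto with probability $f_j(z')/(\tau\omega_j)$.
3. If this round recorded no veto, return $z$. Otherwise start a new round at line 1.

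**Procedure** $\mathrm{Grad}(i,z)$, for $0\le i<k$:

1. Select each $j$ with $i<j<k$ independently with probability $p_j$.
2. For each selected $j$, compute two independent outputs $z^j,\tilde z^j$ of $\mathrm{Play}(j,z_{\le j})$.
3. Return
$$\nabla g(z)+\sum_{j\text{ selected}}\frac1{p_j}\Big[\nabla f_j(z^j)+\frac{f_j(\tilde z^j)-f_j(z^j)}\tau\,\mathrm{Grad}(j,z^j)\Big].$$

**Main loop.** Choose $x^1\in C$ and $T\ge1$, and set $\alpha=R/(21G\sqrt T)$. For $t=1,\dots,T$, compute
$$\xi^t=\mathrm{Grad}\big(0,\mathrm{Play}(1,x^t)\big),\qquad x^{t+1}=\mathrm{Proj}_C(x^t-\alpha\xi^t).$$
Output $\bar x=\frac1T\sum_{t=1}^Tx^t$.

---

## 4. CONVERGENCE ANALYSIS THROUGH THE LENS OF BRANCHING PROCESSES

Both procedures generate random trees of calls. We show that the expected sizes of these trees are bounded independently of $k$.

Under Assumption 2, the domains of integration in (5) do not depend on $x_1$. These formulas then define $v_i$, $\phi_i$ and the responses for all $x_1\in C$, including boundary points.

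**Lemma 4.1.** *Suppose Assumption 1 holds, and let $W_i=\sum_{i<j<k}\omega_j$. Then $\mathrm{Play}(i,x_{\le i})$ returns an exact sample of $z$ given $x_{\le i}$ under the responses in (1). Its expected number of draws is at most $\exp(W_i+e^{W_i}-1)$, which is at most $e^e$ when $\Theta\le1$.*

*Proof.* We use backward induction. For $i=k-1$, one draw is made and accepted, which is correct by Lemma 3.1.

Let $i<k-1$ and condition on the proposal $z$ of a round. By induction, each trial for level $j$ records a veto with probability $\phi_j(z_{\le j})/(\tau\omega_j)$. The number of these vetoes is therefore Poisson with mean $\phi_j(z_{\le j})/\tau$. Thus $z$ is accepted with probability

$$\prod_{i<j<k}e^{-\phi_j(z_{\le j})/\tau}\ge e^{-W_i}.$$

The accepted point has density proportional to $e^{-\Psi_i/\tau}$, as Lemma 3.1 requires.

Let $D_i$ be the supremum over $x_{\le i}$ of the expected number of draws, and put $M_i=1+\sum_{i<j<k}\omega_jD_j$. One round has expected cost at most $M_i$. The rounds are independent and identically distributed, and their number is a stopping time with mean at most $e^{W_i}$. Wald's identity gives $D_i\le e^{W_i}M_i$. Since $W_{j-1}=W_j+\omega_j$, we have for $j>i$

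$$M_{j-1}=M_j+\omega_jD_j\le M_j\big(1+\omega_je^{W_j}\big)\le M_j\exp\big(e^{W_{j-1}}-e^{W_j}\big).$$

Starting from $M_{k-1}=1$ and $W_{k-1}=0$, this telescopes to $M_i\le\exp(e^{W_i}-1)$. □

**Lemma 4.2.** *Suppose Assumptions 1 and 2 hold and $\Theta\le1$. For $x\in C$, let $\xi=\mathrm{Grad}(0,\mathrm{Play}(1,x))$. Then*

$$\mathbb E\xi=\nabla J_1(x),\qquad\mathbb E\|\xi\|^2\le(21G)^2,$$

*and computing $\xi$ takes at most $210$ draws in expectation.*

*Proof.* *Mean.* By backward induction in (5), the functions $v_i$ and $\phi_i$ are continuously differentiable in $x_1$ with bounded gradients, and we may differentiate under the integral. This gives

$$
\nabla v_i=\mathbb E_i\nabla\Psi_i,\qquad\nabla\phi_i=\mathbb E_i\Big[\nabla f_i+\frac{\phi_i-f_i}\tau\nabla\Psi_i\Big].\tag{10}
$$

We claim that $\mathbb E\,\mathrm{Grad}(i,z)=\nabla\Psi_i(z)$. This is clear for $i=k-1$. Suppose it holds for all larger indices. Given $z$, the value $f_j(\tilde z^j)$ has mean $\phi_j(z_{\le j})$, and it is independent of $z^j$ and $\mathrm{Grad}(j,z^j)$. By (10), the $j$-th bracket in line 3 has mean $\nabla\phi_j(z_{\le j})$. Indices with $p_j=0$ have $\nabla\phi_j=0$. The claim follows, and therefore

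$$\mathbb E\xi=\mathbb E_1\nabla\Psi_0=\mathbb E_1\nabla\Psi_1+\nabla\phi_1=\nabla J_1(x).$$

*Second moment.* Let $N_i$ be the number of calls of Grad generated by $\mathrm{Grad}(i,z)$, counting that call. It depends only on the selections in line 1. We have $\|\nabla f_j\|\le p_jG$ and $|f_j(\tilde z^j)-f_j(z^j)|\le\tau p_j$, so

$$\|\mathrm{Grad}(i,z)\|\le G+\sum_{j\text{ selected}}\big(G+\|\mathrm{Grad}(j,z^j)\|\big).$$

By induction, $\|\mathrm{Grad}(i,z)\|\le(2N_i-1)G$.

Now $N_{k-1}=1$, and $N_{i-1}$ has the law of $N_i+bN_i'$. Here $b$ is Bernoulli with mean $p_i$, $N_i'$ is a copy of $N_i$, and the three variables are independent. Hence

$$\mathbb EN_{i-1}=(1+p_i)\mathbb EN_i,\qquad\mathbb EN_{i-1}^2=(1+p_i)\mathbb EN_i^2+2p_i(\mathbb EN_i)^2.$$

The first relation gives $\mathbb EN_0\le e^2$. Since $2+4p_i\le2(1+p_i)^2$, the two relations preserve the inequality $\mathbb EN_i^2\le2(\mathbb EN_i)^2$. Thus $\mathbb E\|\xi\|^2\le4G^2\cdot2e^4<(21G)^2$.

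*Cost.* Apart from the calls that Play makes to itself, there are $2N_0-1$ calls of Play. By Lemma 4.1, the expected number of draws is at most $(2e^2-1)e^e<210$. □

**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold and $\Theta\le1$. For every $k\ge2$ and all dimensions, Algorithm 1 makes at most $210T$ draws in expectation, and*

$$\mathbb EJ_1(\bar x)-\min_CJ_1\le\frac{21GR}{\sqrt T}.\tag{11}$$

*In particular, expected global error $\epsilon$ takes at most $210\lceil441G^2R^2/\epsilon^2\rceil$ draws in expectation.*

*Proof.* By Theorem 3.3 and continuity, $J_1$ is convex on $C$. Let $x^*$ be a minimizer. The projection is nonexpansive, so Lemma 4.2 and convexity give

$$\mathbb E\|x^{t+1}-x^*\|^2\le\mathbb E\|x^t-x^*\|^2-2\alpha\,\mathbb E\big[J_1(x^t)-J_1(x^*)\big]+\alpha^2(21G)^2.$$

Sum over $t$, divide by $2\alpha T$ and apply Jensen's inequality. The error is at most $R^2/(2\alpha T)+\alpha(21G)^2/2$, which equals the right side of (11). The count of draws follows from Lemma 4.2. □

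The theorem counts draws, and the time for one draw does depend on the followers' total dimension. If $Y$ is a cube and $g$ is Lipschitz, a draw with total variation error $\nu$ takes time polynomial in that dimension, in $\mathrm{Lip}(g)\operatorname{diam}(Y)/\tau$ and in $\log(1/\nu)$ [29]. Coupling with exact draws shows that the run then changes with probability at most $210T\nu$.

## 5. SHARPNESS AND A COMPARISON

We first show that the condition $\Theta\le1$ cannot be weakened, however the misalignment is divided among the levels. For a graph with $n$ vertices and edge set $E\ne\emptyset$, define the convex function

$$h(x)=\frac1{|E|}\sum_{\{a,b\}\in E}\big(x^{(a)}-x^{(b)}\big)^2,\qquad x\in[0,1]^n.$$

Its maximum $s^*\in[\frac12,1]$ is the largest fraction of edges in a cut. By convexity, any $x$ can be rounded to a cut one coordinate at a time without decreasing $h$. Håstad [30] proved that approximating the maximum cut within any constant factor above $16/17$ is NP-hard.

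**Theorem 5.1.** *Fix $k\ge2$, $\tau>0$, $\omega_i>0$ and $\beta_i\ge0$ with $\Theta>1$. There is a constant $\gamma>0$ such that finding $x_1$ with $J_1(x_1)<\min_CJ_1+\gamma$ is NP-hard over instances that satisfy Assumptions 1 and 2 with these parameters.*

*Proof.* By scaling, take $\tau=1$. Let $\omega=\sum_i\omega_i$ and $\beta=\sum_i\beta_i$. Choose $\eta\in(0,1)$ so small that

$$\beta_i\eta^2\le\omega_i(1-\eta)\ \text{ for all }i,\qquad2\omega\eta+\beta\eta^2<\Theta-1.\tag{12}$$

Let $C=[0,1]^n$ and $Y=[0,1]^{k-1}$, and write $y=x_k$. With $r(s,y)=(y-1+\eta s)_+^2$, put

$$g=y/\eta+r(h(x_1),y),\qquad f_i=\omega_iy-\beta_i\,r(h(x_1),y).$$

These functions are $C^1$, $g$ is convex, and $f_i+\beta_ig$ is linear. On $Z$ we have $r\le\eta^2$, and $r=0$ unless $y>1-\eta$. So (12) gives $0\le f_i\le\omega_i$, and both assumptions hold.

The data do not depend on $x_2,\dots,x_{k-1}$. By (5), $J_1(x_1)=\Lambda(h(x_1))$, where

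$$\Lambda(s)=-\log\int_0^1e^{-y/\eta-r(s,y)}dy+\mathbb E^sF,\qquad F=\omega y-\beta r(s,y).$$

Here $\mathbb E^s$ refers to the density proportional to $e^{-y/\eta-r(s,y)}$ on $[0,1]$. Differentiation gives

$$\Lambda'(s)=\mathbb E^s\big[\partial_sr\cdot(1-\beta-F+\mathbb E^sF)\big].$$

The density is an exponential density of mean $\eta$ times a nonincreasing function. Hence $\mathbb E^sy\le\eta$ and $\mathbb E^sF\le\omega\eta$. Where $\partial_sr>0$, we have $F\ge\omega(1-\eta)-\beta\eta^2$. On that set, by (12),

$$1-\beta-F+\mathbb E^sF\le1-\Theta+2\omega\eta+\beta\eta^2<0.$$

The set has positive probability for $s>0$, and $\partial_sr=0$ elsewhere. So $\Lambda$ is strictly decreasing on $[0,1]$.

The function $\Lambda$ does not depend on the graph. Put $\gamma=\min_{s\in[1/2,1]}\big(\Lambda(0.95s)-\Lambda(s)\big)>0$. Any $x_1$ with $J_1(x_1)<\Lambda(s^*)+\gamma$ has $h(x_1)>0.95s^*$. Since $0.95>16/17$, finding such a point is NP-hard. □

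Next we show that independence of the depth is not shared by every kind of follower noise.

**Example 5.2.** Replace the entropy terms by linear shocks. Follower $i$ sees an independent shock $a_i$, uniform on $[-1,1]$, and chooses $x_i\in[-1,1]$ optimally. The term $-a_ix_i$ is added to its cost and to the costs of all levels above it. Let

$$g=\max\{h(x_1),|x_2|,\dots,|x_k|\},\qquad f_1=\beta(1-g),\qquad f_2=\dots=f_{k-1}=0.$$

Put $c_k=1$ and $c_{i-1}=c_i^2/2$. We check by backward induction that, up to a constant, follower $i$ minimizes $c_i\max\{m,|x_i|\}-a_ix_i$, where $m$ is the maximum of the earlier entries of $g$. If $|a_i|<c_i$, the follower leaves the maximum at $m$, and its value is $(c_i-|a_i|)m$. Otherwise it takes $|x_i|=1$, and its value does not depend on $m$. The expected value is therefore $c_i^2m/2$ plus a constant, which completes the induction.

The maximum stays at $h(x_1)$ on an event of probability $\prod_{i\ge2}c_i=2^{k-1}c_1$, and otherwise it becomes $1$. So the leader's objective is

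$$(1-2^{k-1}\beta)\,c_1h(x_1)+\text{constant},$$

which is nonconvex as soon as $\beta>2^{1-k}$. In problem (1) with $\tau=1$, the same $g$ and $f_1$ have $\Theta=2\beta$. By Theorem 3.3, that problem is convex for all $\beta\le\frac12$ and all $k$.

## 6. CONCLUSIONS

For entropy-regularized hierarchies with a jointly convex lowest level, convexity reaches every level when the total misalignment is at most $1$. Above that value, the leader's problem is NP-hard in the worst case. At or below it, and under Assumption 2, the global problem is solved with $\mathcal O(G^2R^2\epsilon^{-2})$ log-concave draws, whatever the number of levels. Two questions remain open: i) whether the same rate holds when the leader's variable enters the followers' constraints, a case that Theorem 3.3 covers but Theorem 4.3 does not; and ii) what replaces $\Theta$ when the levels have different entropy weights.
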